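# A Short Analysis of Greedy Probing for Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A router has to choose among $n$ parallel paths with independent random lengths, and it learns a length only by paying for a probe. The main theorem of Bhaskara, Gollapudi, Kollias and Munagala states that a greedy policy needs only $O(\log(n/\delta))$ times as many probes as the best policy with failure probability $\delta$, while itself failing with probability at most $3\delta$. We give a self-contained proof consisting of a union bound and a one-step induction. It uses no result on submodular functions or stochastic covering, and gives the explicit bound $1+\mathrm{OPT}\cdot\ln(n^3/\delta)$. We also correct a constant in the published stopping rule, for which the $3\delta$ guarantee is false as printed.

## 1 Introduction

A routing service has two sources of information about travel times. Learned predictions are cheap but uncertain, while queries to a live traffic server are accurate but slow. The service would like to make only a few queries before it is confident that the best route it has seen is nearly the best available.

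Bhaskara et al. [2020] model this as an adaptive probing problem and propose a greedy policy. They analyze the policy by showing that a surrogate objective is strongly adaptive submodular, and then invoking the covering theorem of Golovin and Krause [2011]. Most of the difficulty lies inside that theorem. This paper gives a direct analysis in which nothing is imported.

### 1.1 Model and Results

The network has $n$ parallel edges, whose lengths are independent with known distributions. A policy may stop once the probability that some unprobed edge beats the best probed edge by $\epsilon$ or more is at most $\delta$. Let OPT be the expected number of probes made by such a policy.

**The Guarantee.** We show that GREEDY makes at most $1+\mathrm{OPT}\cdot\ln(n^3/\delta)$ probes in expectation and fails with probability at most $3\delta$. This is the guarantee stated in Theorem 2.1 of Bhaskara et al. [2020]. The argument in their appendix reaches a weaker conclusion, with a squared logarithm and failure probability $4\delta$.

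**The Argument.** Let $R$ measure how far GREEDY is from stopping, and let $M$ be the expected cost of the optimal policy given the lengths seen so far. A union bound shows that the next probe reduces $R$ by at least $R/M$ in expectation. If $M$ were constant, the textbook analysis of set cover would finish the proof. The obstacle is that $M$ is random and correlated with $R$.

We get around this by proving that, for a suitable constant $K$, the expected number of remaining probes is at most
$$M\ln x+\frac{KR}{x}\qquad\text{for every }x\ge 1 .$$
This bound is linear in $M$ and $R$, so it passes through expectations whatever their correlation. At the minimizing $x$, the expected decrease in the second term pays for one probe.

**The Parameters.** The published algorithm stops when its surrogate reaches $Q=n-3\delta$. With that value the $3\delta$ guarantee is false (Appendix A), and taking $Q=n-2\delta$ repairs it. Our proof covers both values, so the bound on probes also holds for the algorithm as printed.

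We assume $\delta\le 1/2$, as the original analysis does in its Claim 1. For larger $\delta$, a failure bound of $3\delta$ is vacuous, and Appendix A shows that the bound on probes needs some such assumption.

### 1.2 Related Work

**Stochastic Submodular Cover.** Golovin and Krause [2011] study greedy policies for raising an adaptive submodular function to a quota $Q$, when every smaller value is at most $Q-\eta$. Nan and Saligrama [2017] found an error in their logarithmic bound, and the revised version states a squared logarithm. Several proofs of a single logarithm are now known. Im et al. [2016], for independent items, and Al-Thani et al. [2022], in general, compare the probabilities that the greedy and optimal policies are still running at suitably scaled times. Hellerstein et al. [2021] obtain the tight ratio $1+\ln(Q/\eta)$ for independent items.

The bound closest to ours is $(\mathrm{OPT}+1)\ln(nQ/\eta)+1$, due to Esfandiari et al. [2021]. They cut off the greedy policy at a sequence of thresholds, with randomized ties so that the expected costs are integers. They then concatenate each truncation with the optimal policy, solve a recurrence for the expected utility, and convert this into a bound on cost.

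Any of these results gives a single logarithm for the probing problem, once the surrogate is shown to satisfy its hypotheses. Our contribution is therefore the proof. Lemma 2.4 does the work of these covering theorems without auxiliary policies, thresholds or tail estimates.

**Greedy Decision Trees.** Dasgupta [2004] and Guillory and Bilmes [2009] analyze greedy active learning by induction on the greedy tree, comparing it with the conditional cost of a fixed optimal tree. We take this plan from them. Their induction is specific to identifying a hypothesis, and needs a separate case when one hypothesis carries most of the probability. Szyfelbein [2026] gives a simple analysis of a different algorithm, for explicitly listed hypotheses.

Our Lemma 2.3 is an instance of the standard greedy progress inequality [Wolsey, 1982, Golovin and Krause, 2011], proved here directly. Bounding a logarithm by its tangents is also a familiar device, closely related to the log-sum inequality [Cover and Thomas, 2006]. To our knowledge, its use as the inductive hypothesis in Lemma 2.4 is new.

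**Stochastic Probing.** When the answer must be within $\epsilon$ of the minimum with certainty, Al-Thani and Nagarajan [2025] obtain a constant-factor approximation. Both their policy and their stopping condition differ from those studied here.

## 2 Stochastic Probing Model

The edges are numbered $1,\dots,n$, and their lengths $X_1,\dots,X_n$ are independent discrete random variables with known distributions. In the routing application, these are the posterior distributions given the predictions. Probing edge $j$ reveals $X_j$. For a set $S$ of edges and a length $\ell$, let
$$L(S)=\min_{i\in S}X_i,\qquad H_j(\ell)=\Pr[X_j\le \ell-\epsilon],$$
with $L(\emptyset)=\infty$ and $H_j(\infty)=1$. We write $S+i$ for $S\cup\{i\}$.

### 2.1 Adaptive Probing Strategies

A *policy* uses the lengths it has seen to decide which edge to probe next, or to stop and output the shortest probed edge. It *succeeds with parameters* $(\epsilon,\delta)$ if, whenever it stops with probed set $S$ and shortest probed length $\ell$,
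$$\Pr\Big[\min_{j\notin S}X_j\le \ell-\epsilon\Big]\;=\;1-\prod_{j\notin S}\big(1-H_j(\ell)\big)\;\le\;\delta. \tag{1}$$

**Objective.** We want to succeed with few probes in expectation. The policy GREEDY (Algorithm 1 below) has a constant $c\in\{2,3\}$ in its stopping rule. The published rule has $c=3$, and the corrected rule has $c=2$.

**Theorem 2.1.** *Let $\epsilon>0$ and $0<\delta\le 1/2$. Let $\pi^*$ be any policy that succeeds with parameters $(\epsilon,\delta)$, and let* OPT *be its expected number of probes. For either value of $c$, the expected number of probes made by* GREEDY *is at most*
$$1+\mathrm{OPT}\cdot\ln(n^3/\delta)\;=\;O\big(\mathrm{OPT}\cdot\log(n/\delta)\big).$$
*Moreover,* GREEDY *succeeds with parameters $(\epsilon,3\delta)$ if $c=2$, and with parameters $(\epsilon,4\delta)$ if $c=3$.*

### 2.2 Background: Observations and Conditional Cost

We imagine running $\pi^*$ from the start on the same lengths that GREEDY faces. Let $A$ be the random set of edges that $\pi^*$ probes.

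**Definition 2.2.** *An* observation *$\psi$ is a set $S$ of edges, called its* domain, *together with a length of positive probability for each edge of $S$. Conditioning on $\psi$ means conditioning on these lengths. The* conditional cost *of $\pi^*$ is*
$$M(\psi)=\mathbb E\big[\,|A|\;\big|\;\psi\,\big].$$

Thus $M(\emptyset)=\mathrm{OPT}$ and $0\le M(\psi)\le n$. If $\psi'$ is obtained from $\psi$ by revealing the length of one more fixed edge, the law of total expectation gives
$$\mathbb E[M(\psi')\mid\psi]=M(\psi). \tag{2}$$

### 2.3 Surrogate Function

We use the surrogate of Bhaskara et al. [2020], written as a distance from the goal. Let $\eta=\delta/n$ and $\hat H_j(\ell)=\eta\lfloor H_j(\ell)/\eta\rfloor$. Define
$$w_j(S)=\begin{cases}\hat H_j(L(S)) & \text{if } j\notin S,\\ 0& \text{if } j\in S,\end{cases}\qquad W(S)=\sum_{j=1}^n w_j(S),\qquad R(S)=\max\{W(S)-c\delta,\;0\}.$$
In their notation, $R=Q-\hat f$ with $Q=n-c\delta$.

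None of $w_j$, $W$ and $R$ increases as $S$ grows. Also $R(S)\le n$, and $R(S)=0$ when $S$ contains every edge. Since $R(S)$ is an integer multiple of $\eta$, it is either $0$ or at least $\eta$.

An observation $\psi$ with domain $S$ determines $R(S)$, so we also write this value as $R(\psi)$. For $i\notin S$, define the decrease caused by probing $i$, and its expectation, by
$$D_i=R(S)-R(S+i)\ge 0,\qquad \Delta(i\mid\psi)=\mathbb E[D_i\mid\psi].$$

**Lemma 2.3.** *If $\psi$ has domain $S$ and $R(\psi)>0$, then $R(\psi)\le M(\psi)\cdot\max_{i\notin S}\Delta(i\mid\psi)$.*

*Proof.* Fix any outcome of the lengths that is consistent with $\psi$. Since $\pi^*$ satisfies (1) and $\delta\le1/2$,
$$W(S\cup A)\le W(A)\le\sum_{j\notin A}H_j(L(A))\le-\ln\prod_{j\notin A}\big(1-H_j(L(A))\big)\le-\ln(1-\delta)\le 2\delta .$$
As $W(S)>c\delta\ge2\delta$, the set $A\setminus S$ is nonempty.

For each $j$, a single edge $i\in A\setminus S$ already achieves $w_j(S+i)=w_j(S\cup A)$. Indeed, take $i=j$ if $j\in A\setminus S$, and otherwise take a shortest edge of $A\setminus S$. No other choice of $i$ increases $w_j$, so summing over $j$ gives the union bound
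$$\sum_{i\in A\setminus S}\big(W(S)-W(S+i)\big)\;\ge\;W(S)-W(S\cup A)\;\ge\;R(S).$$
The summands are nonnegative, so their sum stays at least $R(S)$ if we cap each of them at $R(S)$. The capped summand is exactly $D_i$. Hence
$$R(S)\le\sum_{i\notin S}\mathbf 1[i\in A]\cdot D_i .$$

Whether $\pi^*$ probes $i$ does not depend on $X_i$, because $\pi^*$ sees $X_i$ only after probing it. On the other hand, given $\psi$, the value of $D_i$ depends only on $X_i$. The two factors are therefore independent given $\psi$, and taking expectations yields
$$R(\psi)\le\sum_{i\notin S}\Pr[i\in A\mid\psi]\cdot\Delta(i\mid\psi)\le M(\psi)\cdot\max_{i\notin S}\Delta(i\mid\psi).\qquad\square$$

### 2.4 The GREEDY Algorithm

The following is Algorithm 1 of Bhaskara et al. [2020] with $Q=n-c\delta$. Their loop condition $\hat f\le Q-\eta$ is the condition $R>0$.

---

**Algorithm 1** GREEDY

1. Start with the empty observation $\psi$.
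2. While $R(\psi)>0$: probe an unprobed edge $i$ that maximizes $\Delta(i\mid\psi)$, breaking ties by any fixed rule, and add its length to $\psi$.
3. Output the shortest probed edge.

---

Let $G(\psi)$ be the expected number of further probes that GREEDY makes after reaching $\psi$, and let $K=n/\eta$.

**Lemma 2.4.** *For every observation $\psi$ that* GREEDY *can reach, and every real $x\ge1$,*
$$G(\psi)\le M(\psi)\ln x+\frac{K\,R(\psi)}{x}. \tag{3}$$

*Proof.* We use induction on the number of unprobed edges, and write $M=M(\psi)$ and $R=R(\psi)$. If $R=0$, then $G(\psi)=0$ and (3) holds. This includes the base case.

Otherwise $R\ge\eta$, and $M>0$ by Lemma 2.3. The right side of (3) has derivative $(Mx-KR)/x^2$, so it is smallest at $x=KR/M$. It suffices to prove (3) for this $x$, which satisfies $x\ge K\eta/n=1$.

Let $\psi'$ be the observation after the next greedy probe. Given $\psi$, the expectation of $M(\psi')$ is $M$ by (2), and that of $R(\psi')$ is at most $R-R/M$ by Lemma 2.3. Applying the inductive hypothesis to every possible $\psi'$ with this same $x$, we get
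$$G(\psi)=1+\mathbb E[G(\psi')\mid\psi]\;\le\;1+M\ln x+\frac{KR}{x}-\frac{KR}{Mx}\;=\;M\ln x+\frac{KR}{x}.\qquad\square$$

*Proof of Theorem 2.1.* Apply Lemma 2.4 to the empty observation with $x=Kn=n^3/\delta$. Since $M(\emptyset)=\mathrm{OPT}$ and $R(\emptyset)\le n$,
$$G(\emptyset)\le\mathrm{OPT}\cdot\ln(n^3/\delta)+1 .$$
Condition (1) fails for $S=\emptyset$, so $\mathrm{OPT}\ge1$. As $n/\delta\ge2$, the bound is $O(\mathrm{OPT}\cdot\log(n/\delta))$.

Now suppose GREEDY stops with probed set $S$ and shortest probed length $\ell$. Then $W(S)\le c\delta$. Rounding lowers each $H_j$ by less than $\eta$, so
$$\Pr\Big[\min_{j\notin S}X_j\le\ell-\epsilon\Big]\le\sum_{j\notin S}H_j(\ell)\le W(S)+n\eta\le(c+1)\delta.\qquad\square$$

## 3 Conclusion

The guarantee for greedy probing follows from one progress inequality and an inductive hypothesis that is linear in the two random quantities involved. The induction makes no use of paths or of independence. It applies to any unit-cost adaptive covering problem in which the inequality of Lemma 2.3 holds and the positive values of $R$ are bounded away from zero.

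The induction loses a factor of $n$ inside the logarithm, through the estimate $M\le n$. Here this affects only the constant. It would be interesting to know whether an equally short induction gives the bounds for general covering that do not depend on $n$.

## A The Stopping Rule and the Range of $\delta$

The two examples below justify the remarks on parameters in Section 1.1, and the proof does not use them. In both, $\epsilon=1/2$, and each edge has length $0$ with probability $p$ and length $1$ otherwise. Thus $H_j(0)=0$ and $H_j(1)=p$.

**The published stopping rule.** With $c=3$, GREEDY need not succeed with parameters $(\epsilon,3\delta)$.

**Example 1.** *Let $n=10$, $\delta=0.01$ and $p=0.0039$, so that $\eta=0.001$ and $\hat H_j(1)=0.003$. If the first probe returns $1$, then $W=0.027\le3\delta$ and* GREEDY *stops. The left side of (1) is then*
$$1-(1-p)^9\ge 9p-36p^2>0.034>3\delta .$$

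**Values of $\delta$ close to one.** For either value of $c$, the bound on probes does not extend to all $\delta<1$.

**Example 2.** *Let $\delta=1-e^{-20}$, $n\ge20$ and $p=10/n$. Then $(1-p)^n\ge e^{-2pn}=e^{-20}$, so stopping after one probe succeeds with parameters $(\epsilon,\delta)$, and we may take $\mathrm{OPT}=1$. With probability at least $e^{-20}$, every edge has length $1$. On that event, since $\hat H_j(1)>9/n$, we have $W>4.5>c\delta$ as long as at least half the edges are unprobed. Hence* GREEDY *makes $\Omega(n)$ probes in expectation.*
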